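\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[1]

\title{L-BFGS with two updates on a nonsmooth convex function:\\
fast and slow Armijo parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scaled L-BFGS with two updates and the standard Armijo--Wolfe bracketing line search on the function $f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)}$ of Asl and Overton, from a random starting point. With one update, the Armijo parameter $c_1$ has no effect on the cost of finding a direction along which $f$ is unbounded below. We show that with two updates it changes the exponent of this cost, and does so discontinuously.

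Let $\alpha=a/\sqrt{n-1}$. For every $c_1<1/7$ the order of the cost lies between $\alpha^3/\log\alpha$ and $\alpha^4$. The cost is $\alpha^{3+o(1)}$ for $c_1=1/16$ and $\alpha^{4+o(1)}$ for $c_1=3/32$. Both kinds of parameter occur in every subinterval of $(1/8,1/7)$, and arbitrarily close to the customary value $10^{-4}$. For a residual set of parameters in $(1/8,1/7)$, the exponent oscillates over all of $[3,4]$ as $\alpha\to\infty$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Asl and Overton~\cite{AO2021,AO2026} analyzed limited-memory BFGS on the function
\begin{equation}
 f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)},\qquad
 n\ge2,\quad r:=n-1,\quad \alpha:=a/\sqrt r\ge1,
 \label{eq:model}
\end{equation}
which is convex, has a kink along $x^{(1)}=0$, and has infimum $-\infty$. A recurring theme of their work is the role of the Armijo parameter $c_1$. The gradient method converges to a nonoptimal point if $\alpha^2>1/c_1-1$~\cite{AO2020}. Scaled L-BFGS-1 with the bracketing line search does so if $\alpha\ge\sqrt3$, whatever the value of $c_1$~\cite[Section~2]{AO2026}. Indeed, the normalized directions of scaled L-BFGS-1 obey a recurrence in which no steplength appears~\cite[equation~(26)]{AO2021}.

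We ask whether the Armijo parameter remains unimportant when a second update is stored. Fix $n$ and let $x_0^{(1)}$ be uniformly distributed on $(0,1)$; the other components of $x_0$ play no role. Let $N\le\infty$ be the first iteration at which $f$ is unbounded below along the search direction. We measure the cost of finding such a direction by
\begin{equation}
 T=T(\alpha,c_1):=\inf_{K\ge1}\frac{K}{\Prob(N\le K)}.
 \label{eq:cost}
\end{equation}
Up to an absolute factor, this is the expected number of iterations under the best schedule of random restarts~\cite{LSZ1993}. All our upper bounds are achieved, with probability bounded away from zero, by a single run.

Section~\ref{sec:general} shows that the order of $T$ is between $\alpha^3/\log\alpha$ and $\alpha^4$ for every $c_1<1/7$. Section~\ref{sec:resonant} contains the main result: both exponents are attained, according to an explicit arithmetic test on $c_1$. For example,
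\[
 T=\alpha^{3+o(1)}\ \text{ if } c_1=2^{-14}\approx0.00006,\qquad
 T=\alpha^{4+o(1)}\ \text{ if } c_1=3\cdot2^{-15}\approx0.00009.
\]
Section~\ref{sec:dense} shows that the two kinds of parameter are both dense in an open set, in which a generic parameter has no exponent at all.

The mechanism is as follows. Occasionally the line search returns a very short step, and this turns the search direction. Short steps at even and odd iterations turn it in opposite senses. At the special values of $c_1$, one sense is more likely than the other, and the imbalance does not vanish as $\alpha\to\infty$. It either drives the direction toward the cone of unbounded directions or holds it back.

For two or more updates, the experiments in~\cite[Section~4]{AO2021} suggest failure once $a$ is large; see also~\cite[Section~2.3]{AO2020b}. Our results concern exact arithmetic and do not conflict with these observations, because the steps typically become exponentially small long before iteration $N$. Full BFGS always finds an unbounded direction for~\eqref{eq:model}~\cite{XW2017}; see~\cite{Xie2026} for recent results on other nonsmooth convex functions. Our description of the line search by an interval map builds on the analysis of $\abs{x}$ through alternating binary expansions by Lewis and Overton~\cite[Section~5.1]{LO2013}. Lemma~\ref{lem:tail} adapts arguments of Lasota and Yorke~\cite{LY1973} and of Hairer and Mattingly~\cite{HM2011}. Lemma~\ref{lem:bias} is guided by the known fact that invariant densities of piecewise expanding maps jump along the orbits of critical values; see~\cite{Baladi2007}. The proofs below are self-contained. We do not determine the exponent for every $c_1$, in particular not for $10^{-4}$ itself, and we do not prove that $\Prob(N<\infty)=1$.

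\subsection{Scaled L-BFGS-2}

Let $g_k=\nabla f(x_k)$, $d_0=-g_0$, $s_k=x_{k+1}-x_k=t_kd_k$ and $y_k=g_{k+1}-g_k$. For $k\ge1$ the direction is $d_k=-H_kg_k$. The matrix $H_k$ is obtained from $\gamma_kI$, where $\gamma_k=s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1}$, by applying
\begin{equation}
 H\longmapsto\Bigl(I-\frac{s_jy_j^T}{s_j^Ty_j}\Bigr)H\Bigl(I-\frac{y_js_j^T}{s_j^Ty_j}\Bigr)+\frac{s_js_j^T}{s_j^Ty_j}
 \label{eq:update}
\end{equation}
with $j=k-2$ and then with $j=k-1$~\cite[Section~7.2]{NW2006}. For $k=1$ only $j=0$ is used.

The Wolfe condition makes every step cross the kink, so $\sgn x_k^{(1)}=\sigma_k:=(-1)^k$. All gradients and directions lie in the plane with orthonormal basis $e_1=(1,0,\ldots,0)^T$, $e_2=(0,1,\ldots,1)^T/\sqrt r$. In this basis $g_k=\sqrt r\,(\sigma_k\alpha,1)^T$. Define $v_k$, $\lambda_k$, $\eps_k$ and $\delta_k$ by
\[
 d_k=d_k^{(1)}q_k,\quad q_k=\begin{bmatrix}1\\ \alpha v_k\end{bmatrix},\qquad
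 \lambda_k=\frac{1-\sigma_kv_k}2,\qquad
 \eps_k=\sqrt{\alpha^{-2}+v_k^2},\qquad
 \delta_k=\abs{v_k-v_{k-1}}.
\]
Then $v_0=\alpha^{-2}$, and we put $v_{-1}=v_0$.

Since $y_j$ is parallel to $e_1$, we have $\gamma_{j+1}=\abs{s_j^{(1)}}/(2a)$, and~\eqref{eq:update} reads
\[
 H\longmapsto\gamma_{j+1}q_jq_j^T+(\bar q_j^TH\bar q_j)\,e_2e_2^T,\qquad \bar q_j=(-\alpha v_j,1)^T.
\]
Applying this twice gives
\[
 H_k=\gamma_kq_{k-1}q_{k-1}^T+\alpha^2\bigl(\gamma_k\eps_{k-2}^2+\gamma_{k-1}\delta_{k-1}^2\bigr)e_2e_2^T,
\]
where the term in $\delta_{k-1}$ is absent for $k=1$. As $q_{k-1}^Tg_k=2a\sigma_k\lambda_{k-1}$, we obtain
\begin{equation}
 d_k^{(1)}=-\sigma_k\lambda_{k-1}\abs{s_{k-1}^{(1)}}
 \label{eq:first}
\end{equation}
and, as long as $\lambda_{k-1}>0$,
\begin{equation}
 v_k=v_{k-1}+\sigma_k\delta_k,\qquad
 \delta_k=\frac1{2\lambda_{k-1}}\Bigl(\eps_{k-2}^2+\frac{\delta_{k-1}^2}{t_{k-1}\lambda_{k-2}}\Bigr).
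 \label{eq:rec}
\end{equation}
Most of the oscillation of $v_k$ is removed by passing to
\[
 w_k:=v_k+\sigma_k\bigl(\tfrac12\eps_k^2-\eps_{k-1}^2\bigr).
\]
Indeed, $2\lambda_{k-1}\delta_k=\delta_k+\frac12(\eps_k^2-\eps_{k-1}^2-\delta_k^2)$, and substituting this in~\eqref{eq:rec} yields the exact identity
\begin{equation}
 w_{k+1}-w_k=\sigma_{k+1}\Bigl(\frac{\delta_{k+1}^2}2+\frac{\delta_k^2}{t_k\lambda_{k-1}}\Bigr).
 \label{eq:w}
\end{equation}

\subsection{The bracketing line search and basic facts}
\label{sec:linesearch}

Given $0<c_1<c_2<1$, the Armijo condition is $f(x_k+td_k)\le f(x_k)+c_1tg_k^Td_k$. The Wolfe condition is that $\nabla f(x_k+td_k)$ exists and $\nabla f(x_k+td_k)^Td_k\ge c_2g_k^Td_k$. The bracketing search~\cite[Algorithm~2]{AO2021} begins with the bracket $(0,\infty)$ and the trial $t=1$. A trial violating the Armijo condition becomes the upper end of the bracket, and one violating only the Wolfe condition becomes the lower end. The next trial is the midpoint, or $2t$ if the bracket is still infinite.

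The ray $x_k+td_k$ meets the kink at $t=z_k:=\abs{x_k^{(1)}/d_k^{(1)}}$. The slope of $f$ along it is $-2a\abs{d_k^{(1)}}(1-\lambda_k)<0$ before this point and $2a\abs{d_k^{(1)}}\lambda_k$ after it. So $f$ is unbounded below on the ray exactly when $\lambda_k<0$. If a step is accepted with $\lambda_k\le0$, then by~\eqref{eq:first} the next ray misses the kink and admits no Wolfe step. Thus the method terminates at iteration $N$ or $N+1$. For $k<N$, regardless of $c_2$, the acceptable steps are
\[
 z_k<t\le z_k/\varphi_k,\qquad\text{where }\varphi_k:=c_1+(1-c_1)\lambda_k,
\]
and if $\lambda_k>0$ then~\eqref{eq:first} gives
\begin{equation}
 z_{k+1}=\frac{1-z_k/t_k}{\lambda_k}.
 \label{eq:z}
\end{equation}

From now on $0<c_1<1/7$. The symbols $c$ and $C$ denote positive constants that depend only on $c_1$ and on any exponent named in the statement at hand, and $\alpha$ is assumed large in terms of these. Fix a sufficiently small $\bar v=\bar v(c_1)>0$ and let
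\[
 \tau:=\inf\{k:\abs{v_k}>\bar v\}.
\]
For $k<\tau$ we then have
\[
 \abs{\lambda_k-\tfrac12}\le0.01,\qquad \tfrac12+\tfrac{c_1}4<\varphi_k<\tfrac23,\qquad
 \tfrac34<L_k:=\frac{1-\varphi_k}{\lambda_k}<1.
\]
In particular $N\ge\tau$ and $z_k<1$ for $k\le\tau$. We ignore the countably many starting points for which some $z_k$ is an endpoint of one of the intervals below. If $k<\tau$ and $2^{-j-1}<z_k<2^{-j}$, the search halves $t$ down to $2^{-j}$. It either accepts this step, or goes on to reject $2^{-j-1}$ and accept $\frac34 2^{-j}$. Hence $t_k=t$ exactly when $z_k\in J_t$, where
\begin{equation}
 J_{2^{-j}}=(\varphi_k2^{-j},\,2^{-j}),\qquad
 J_{\frac34 2^{-j}}=(2^{-j-1},\,\varphi_k2^{-j}),\qquad j=0,1,\ldots.
 \label{eq:J}
\end{equation}
We call these steplengths \emph{letters}, and a finite sequence of them a \emph{word}.

Let $\cF_k$ be generated by $t_0,\ldots,t_{k-1}$. By~\eqref{eq:rec}, $v_k$ is $\cF_k$-measurable. It follows inductively that, given $\cF_k$, the point $z_k$ is uniform on an interval $I_k$, and that $I_{k+1}$ is the image of $I_k\cap J_{t_k}$ under~\eqref{eq:z}. Put $G_k=1/\abs{I_k}\ge1$. For $k<\tau$ and each letter $t$ with $J_t\cap I_k\ne\emptyset$,
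\begin{equation}
 \E[G_{k+1};\,t_k=t\mid\cF_k]=\lambda_k\,t\,G_k,
 \label{eq:onestep}
\end{equation}
where $\E[X;\cA]$ is the expectation of $X$ times the indicator of $\cA$. Doubling $z_0$ within $(0,1)$ doubles $t_0$ and changes no later $z_k$ or $v_k$. We may therefore assume that $(0,\frac12)\subset I_0\subset(0,1)$.

The \emph{limit system} is the process~\eqref{eq:z}--\eqref{eq:J} with $\lambda_k=\frac12$, $\varphi_k=(1+c_1)/2$, $I_0=(0,1-c_1)$ and $\tau=\infty$. Its quantities carry a superscript $0$. It iterates the map
\begin{equation}
 F(z)=2-2z/t\quad\text{for } z\in J^0_t,
 \label{eq:F}
\end{equation}
which we leave undefined at the endpoints of the $J_t^0$.

\section{Bounds for a general Armijo parameter}
\label{sec:general}

\begin{theorem}
\label{thm:general}
Let $0<c_1<1/7$. Then $\Prob(N\le K)\le CK\alpha^{-3}\log\alpha$ for all $K\ge1$, and $\Prob(N\le C\alpha^4)\ge c$. In particular, $c\,\alpha^3/\log\alpha\le T\le C\alpha^4$.
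\end{theorem}

We cut the run into pieces at times when $I_k$ is renewed. Call $k$ \emph{fresh} if
\[
 t_{k-4}=\cdots=t_{k-1}=\tfrac12\quad\text{and}\quad I_{k-1}\supset[\tfrac15,\tfrac35].
\]
Then $I_k=(0,L_{k-1})$. A \emph{cycle} runs from time $0$, or from the end of the previous cycle, to the first fresh time at least four steps later. A \emph{block} consists of consecutive cycles up to the first that ends at an even time. The last block is cut off at $\tau$.

When discussing one block, we condition on the past, renumber time so that the block starts at $0$, and denote its length by $\ell$. Its \emph{level} is
\[
 h:=\max(\eps_0^2,\delta_0)\ge\alpha^{-2},
\]
and $h'$ is the level of the next block. A block other than the first is \emph{settled} if $\max(\delta_{-1},\delta_0)\le2\eps_0^2$, and \emph{unsettled} otherwise. Using $\abs{\eps_k-\eps_{k-1}}\le\delta_k$ and the smallness of $\bar v$, we have
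\begin{equation}
 \begin{aligned}
 &\abs{w_0}\le2\sqrt h\le1&&\text{in every block},\\
 &h\le2\eps_0^2,\quad\eps_0\le3\max(\abs{w_0},1/\alpha)&&\text{in a settled block},\\
 &\delta_0\ge ch&&\text{in every block but the first}.
 \end{aligned}
 \label{eq:basic}
\end{equation}
The last line holds because $2\delta_0\ge\eps_{-2}^2+\delta_{-1}^2$ by~\eqref{eq:rec}, while $\eps_0\le\eps_{-2}+\delta_{-1}+\delta_0$.

For $k\le\ell$, list $1/t_0,\ldots,1/t_{k-1}$ as $R_1\ge R_2\ge\cdots$, padding the list with ones, and put
\[
 \Theta_k:=\ell^5R_1\sqrt{R_2R_3},\qquad \Theta:=\Theta_\ell,\qquad\Lambda:=\ell h+h^2\Theta.
\]

\begin{lemma}
\label{lem:tail}
There is $\theta=\theta(c_1)<1$ such that, for every $j\ge0$, every set $S\subset\{0,\ldots,j-1\}$ with at most four elements, and all letters $t_i^*$,
\begin{equation}
 \E[G_j;\ \ell\ge j,\ t_i=t_i^*\text{ for }i\in S]\le C\theta^j\prod_{i\in S}t_i^*.
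 \label{eq:weighted}
\end{equation}
The same is true in the limit system. Moreover, for $x>0$,
\begin{equation}
 \Prob(\Theta>x)\le\E[\ell;\,\Theta>x]\le C/x.
 \label{eq:tail}
\end{equation}
\end{lemma}

\begin{proof}
Let $k<\ell$. Call $I_k$ short if it contains neither $J_{1/2}$ nor $J_{3/4}$. The letters available from a short interval lie in one of the sets $\{1,\frac34\}$, $\{\frac34,\frac12\}$, $\{t\le\frac12\}$, so their sum is at most $7/4$. By~\eqref{eq:onestep}, $\E[G_{k+1}\mid\cF_k]\le0.9\,G_k$ in this case. If $I_k$ is not short, then $G_k\le C$ and $\E[G_{k+1}\mid\cF_k]\le C$. Iterating, we find $C_0$ with
\begin{equation}
 \E[G_{k+j};\,\ell\ge k+j\mid\cF_k]\le0.9^jG_k+C_0.
 \label{eq:LY}
\end{equation}

Next we find $j_*\ge1$ and $q>0$ such that $\Prob(\ell<k+j_*\mid\cF_k)\ge q$ whenever $G_k\le20C_0$. Each of the following stages takes boundedly many steps and has probability bounded below. Reaching $\tau$ along the way only ends the block sooner.
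\begin{enumerate}
\item While the interval is short, Markov's inequality gives $G_{k+1}\le0.95\,G_k$ with probability at least $1/19$. Since $G\ge1$, we reach an interval containing $J_{1/2}$ or $J_{3/4}$.
\item Suppose it contains $J_{3/4}$. In the limit system the letter $\frac34$ leads to $(\frac23-\frac43c_1,\frac23)$, and the word $(1,1)$ takes $(\frac23-e,\frac23)$ to $(\max(\frac23-4e,2c_1),\frac23)$. So a fixed word leads to $(2c_1,\frac23)$, which contains the closure of $J^0_{1/2}$ because $c_1<1/7$. By continuity, if $\bar v$ is small, the same word leads to an interval containing $J_{1/2}$ in the actual system.
\item The letter $\frac12$ now gives an interval containing $(0,\frac34)$, and at most four more letters $\frac12$ end the cycle. If it ends at an odd time, the word $(\frac14,\frac12,\frac12,\frac12,\frac12)$ ends the block.
\end{enumerate}

Put $W_k=1+qG_k/(2C_0)$. By~\eqref{eq:LY},
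\[
 \E[W_{k+j_*};\,\ell\ge k+j_*\mid\cF_k]\le
 \begin{cases}
 1-q/2+0.9\,(W_k-1),&G_k\le20C_0,\\
 1+0.95\,(W_k-1),&G_k>20C_0.
 \end{cases}
\]
Both bounds are at most $(1-c)W_k$. Hence the left side of~\eqref{eq:LY} is at most $C\theta^jG_k$ for some $\theta<1$. Using this between the indices of $S$, and~\eqref{eq:onestep} at those indices, proves~\eqref{eq:weighted}.

For~\eqref{eq:tail}, sum over the value $j$ of $\ell$ and over the positions and values $t,t',t''$ of the three smallest letters:
\[
 \E[\ell;\,\Theta>x]\le C\sum_jj^4\theta^j\sum_{t',t''}t't''\sum_{t<j^5/(x\sqrt{t't''})}t
 \le\frac Cx\sum_jj^9\theta^j\sum_{t',t''}\sqrt{t't''}\le\frac Cx.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:block}
There is $c_*>0$ such that, if $h\le c_*$ and $h^2\Theta\le c_*$, then the block ends before $\tau$ and, for $0\le k\le\ell$,
\begin{equation}
 \delta_k\le C(h+h^2\Theta_k/\ell),\qquad
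 \abs{v_k-v_0}\le C\Lambda,\qquad
 \abs{w_\ell-w_0}\le Ch^2\Theta.
 \label{eq:block}
\end{equation}
If in addition the next block is unsettled, then $h'\le C\Lambda^8$.
\end{lemma}

\begin{proof}
Let $A=C\ell^2$ with $C$ large, $B_0=8h$, and $B_{k+1}=\max(B_k,AB_k^2/t_k)$. Then $\delta_k\le B_k$ by induction: we have $\eps_{k-1}\le\sqrt h+\ell B_k$, so~\eqref{eq:rec} gives $\delta_{k+1}\le4h+\frac12AB_k^2/t_k\le B_{k+1}$.

Put $Y_k=A^2B_0^2\Theta_k/\ell^5$. This is a constant times $h^2\Theta_k/\ell$, so $Y_k\le1$ if $c_*$ is small. We claim that $AB_k^2/t_k\le Y_{k+1}$ for $k<\ell$. This is clear if $B_k=B_0$. If $B$ has increased exactly once, through the letter $t_i$, then
\[
 AB_k^2/t_k=A^3B_0^4/(t_i^2t_k)\le Y_{k+1}^2.
\]
If it has increased exactly twice, through $t_i$ and then $t_j$, then
\[
 AB_k/t_k=A^4B_0^4/(t_i^2t_jt_k)\le Y_{k+1}^2\le1.
\]
In that case there is no third increase, and $AB_k^2/t_k\le B_k\le Y_{j+1}$. This proves the claim, and with it $\delta_k\le\max(8h,Y_k)$. The first two bounds in~\eqref{eq:block} follow. The third holds because each increment~\eqref{eq:w} has modulus at most $CY_\ell$. Also $\abs{v_\ell}\le\sqrt h+C\Lambda\le C\sqrt{c_*}\le\bar v$, so the block ends before $\tau$.

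Finally let $\Delta_i=\max_{\ell-i\le j\le\ell}\delta_j$. The last four letters equal $\frac12$, so~\eqref{eq:rec} gives
\[
 \Delta_i\le\tfrac32\eps_\ell^2+C\Delta_{i+1}^2,\qquad i=1,2,3.
\]
If the next block is unsettled, then $\Delta_i>2\eps_\ell^2$ and hence $\Delta_i\le C\Delta_{i+1}^2$ for these $i$. Thus $h'\le\Delta_1\le C\Delta_4^8\le C\Lambda^8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that the values of $\Theta$ in the first $K$ blocks sum to at most $\eta\alpha^3$, where $\eta>0$ is a small constant. Initially $\abs{w}\le C\alpha^{-2}$. By induction, each of these blocks ends before $\tau$ with $\abs{w}\le1/\alpha$ and is followed by a settled block. Indeed, \eqref{eq:basic} gives $h\le18\alpha^{-2}$, so $w$ moves by at most $C\Theta\alpha^{-4}$ in the block and $\Lambda\le C/\alpha$. An unsettled successor would satisfy $\alpha^{-2}\le h'\le C\alpha^{-8}$, which is impossible. Hence $\tau>K$. By~\eqref{eq:tail}, each block satisfies $\E\min(1,\Theta/(\eta\alpha^3))\le C\alpha^{-3}\log\alpha$. Summing over the blocks and using Markov's inequality gives the first assertion.

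By Lemmas~\ref{lem:tail} and~\ref{lem:block}, a block of level $h$ is the last one with probability at most $Ch^2$. In a block other than the first, $t_0\le\delta_0^2/4$ has probability at least $ch^2$ by~\eqref{eq:basic}. It implies $\delta_1\ge4$ and so $\lambda_1<0$. Therefore
\begin{equation}
 \Prob(\text{the block is the last and }N=\tau)\ge ch^2\ge c\,\Prob(\text{the block is the last}).
 \label{eq:hazard}
\end{equation}
Since $h^2\ge\alpha^{-4}$ and $\E\ell\le C$, we get $\E\tau\le C\alpha^4$. The first block is the last with probability at most $C\alpha^{-4}$, so summing~\eqref{eq:hazard} over the other blocks gives $\Prob(N=\tau)\ge c$. By Markov's inequality,
\begin{equation}
 \Prob(N\le C\,\E\tau)\ge c,
 \label{eq:Ntau}
\end{equation}
which completes the proof.
\end{proof}

\section{Fast and slow Armijo parameters}
\label{sec:resonant}

Consider the orbit of $1-c_1$ under the map~\eqref{eq:F}:
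\[
 \zeta_0=1-c_1,\qquad \zeta_1=2c_1,\qquad \zeta_{i+1}=F(\zeta_i).
\]
We call $c_1$ \emph{terminal of order $p$} if $\zeta_0,\ldots,\zeta_p$ are defined and $\zeta_p$ is a power of two. The inverse branches $z\mapsto t(1-z/2)$ preserve the dyadic rationals, so $\zeta_0,\ldots,\zeta_p$ and $c_1$ are then dyadic. We call $c_1$ \emph{resonant of order $p$} if, in addition, $(1-2c_1)/3$ is not dyadic.

For example, $c_1=4^{-j}$ with $j\ge2$ is resonant of order $1$. The parameter $c_1=3\cdot2^{-j}$ with $j\ge5$ has $\zeta_2=\frac12$ and is resonant of order $2$.

\begin{theorem}
\label{thm:main}
Let $c_1\in(0,1/7)$ be resonant of order $p$, and let $0<\kappa<1$.
\begin{enumerate}
\item[(a)] If $p$ is odd, then $\Prob(N\le C\alpha^{3+\kappa})\ge c$.
\item[(b)] If $p$ is even, then $\Prob(N\le K)\le CK\alpha^{-3-\kappa}\log\alpha$ for all $K\ge1$.
\end{enumerate}
Consequently, as $\alpha\to\infty$, we have $T=\alpha^{3+o(1)}$ if $p$ is odd and $T=\alpha^{4+o(1)}$ if $p$ is even.
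\end{theorem}

The next two lemmas assume that $c_1$ is resonant of order $p$. They concern a settled block with $\abs{w_0}\ge1/\alpha$, and we write $\eps=\eps_0$. By~\eqref{eq:basic}, both $\abs{w_0}$ and $\sqrt h$ are comparable to $\eps$. In view of~\eqref{eq:w}, the quantity to estimate is
\[
 M:=\E\sum_{k<\ell,\ t_k\ge\eps^3}\frac{\sigma_{k+1}}{t_k}.
\]

\begin{lemma}
\label{lem:bias}
If $\eps$ is sufficiently small, then $(-1)^{p+1}\sgn(w_0)\,M\ge c\log(1/\eps)$.
\end{lemma}

\begin{proof}
It suffices to consider a sequence of such blocks in which $\eps\to0$ and $\sgn w_0$ is fixed.

\emph{Reduction to fixed words.} For a word $\omega=(t_0,\ldots,t_{k-1})$ of length $\abs\omega=k$, let $I(\omega)$ be the interval $I_k$ that it produces, which may be empty. Put
\[
 \mu(\omega)=\E[G_k;\ \text{the block begins with }\omega,\ \ell>k],\qquad
 \nu(\omega)=\frac1{\log(1/\eps)}\log\frac{\max(\sup I(\omega),\eps^3)}{\max(\inf I(\omega),\eps^3)},
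\]
with $\nu(\omega)=0$ if $I(\omega)$ is empty. Thus $0\le\nu\le3$. By~\eqref{eq:onestep}, $\mu(\omega)=G_0\prod_{i<k}\lambda_it_i$ whenever it is nonzero. Each interval $(2^{-j-1},2^{-j})$ inside $I(\omega)$ contributes $(1+\varphi_k)/3$ to $\sum_t\abs{I(\omega)\cap J_t}/t$. Since $\sum_\omega\mu(\omega)\le C$, we obtain
\begin{equation}
 M=\log_2(1/\eps)\sum_\omega\frac{1+\varphi_{\abs\omega}}3\,\sigma_{\abs\omega+1}\,\mu(\omega)\nu(\omega)+O(1).
 \label{eq:M}
\end{equation}
By~\eqref{eq:weighted}, the total weight $\mu$ of the words that are longer than $j$ or contain a letter below $1/j$ tends to zero as $j\to\infty$, uniformly in $\eps$. We may therefore pass to the limit in the sum term by term.

Along a fixed word, \eqref{eq:rec} gives $v_k=w_0+O(\eps^2)$ for $k\ge-1$, so
\begin{equation}
 1/\lambda_k=2(1+\sigma_kw_0)+O(\eps^2).
 \label{eq:lambda}
\end{equation}
Hence $\varphi_k\to(1+c_1)/2$, and the symmetric difference of $I(\omega)$ and $I^0(\omega)$ has length tending to zero.

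\emph{The endpoints.} An endpoint of $I_{k+1}$ is the image either of an endpoint of $I_k$ or of an endpoint of $J_{t_k}$. In the second case it is $0$, or $L_k$, or a number tending to $2/3$ or to $2(1-2c_1)/3$. The last two limits are not dyadic, and neither are their images under any of the maps $z\mapsto2-2z/t$. An endpoint tending to $0$ is discarded by the next letter.

It remains to follow an endpoint of the form $L_j$; the right endpoint of $I_0$ is of this kind. Suppose that it has survived $i\le p$ further steps at time $k$, and call $i$ its age. Since~\eqref{eq:z} reverses order, it is a right endpoint for even $i$ and a left endpoint for odd $i$. We have $L_j=(1-c_1)(1/\lambda_j-1)$, so induction with~\eqref{eq:z} and~\eqref{eq:lambda} shows that it lies at
\begin{equation}
 \zeta_i-\pi_i\sigma_kw_0+O(\eps^2),\qquad
 \pi_0=2(1-c_1),\quad \pi_{i+1}=\zeta_{i+1}+2\pi_i/t\ \text{ where }\zeta_i\in J_t^0.
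 \label{eq:shift}
\end{equation}
Note that every $\pi_i$ is positive. If the endpoint survives to age $p+1$, it tends to $0$ or to $2/3$. We conclude that an endpoint can approach a power of two only by having age $p$. In particular, the two endpoints of an interval cannot approach the same power of two.

\emph{The limit of each term.} Let $\nu^0(\omega)=3$ if $I^0(\omega)$ is nonempty with left endpoint $0$, and $\nu^0(\omega)=0$ otherwise. Call $\omega=(\omega',t)$ \emph{critical} if $t$ is a power of two and is an endpoint of the nonempty interval $I^0(\omega')$.

If $\omega$ is not critical, then $\nu(\omega)\to\nu^0(\omega)$. Both equal $3$ in the limit if $\omega$ is the empty word, or if $t$ is a power of two inside $I^0(\omega')$. In all other noncritical cases $I(\omega)$ is empty or stays away from $0$. When $I^0(\omega')$ is empty, this uses the last sentence of the preceding paragraph.

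If $\omega$ is critical, then by~\eqref{eq:shift} the relevant endpoint of $I(\omega')$ is at distance of exact order $\eps$ from $t$. It lies below $t$ precisely when $\sigma_{\abs\omega+1}=\sgn w_0$. The four possibilities are listed below, where $\asymp x$ stands for a number of exact order $x$.
\[
\begin{array}{c|c|c|c|c}
 p&\sigma_{\abs\omega+1}&I(\omega)&\lim\nu(\omega)&\nu^0(\omega)\\ \hline
 \text{odd}&\sgn w_0&(0,\ \asymp\eps)&2&0\\
 \text{odd}&-\sgn w_0&\emptyset&0&0\\
 \text{even}&\sgn w_0&(\asymp\eps,\ \asymp1)&1&3\\
 \text{even}&-\sgn w_0&(0,\ \asymp1)&3&3
\end{array}
\]

For every word that contributes to the limit, all proper prefixes have nonempty intervals in the limit system. The endpoints of those intervals have denominators of the form $2^i3^j$, so they differ from $\frac15$ and $\frac35$. For small $\eps$, the fresh times along such a word are therefore the same in both systems. It follows that
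\begin{equation}
 \sum_\omega\sigma_{\abs\omega+1}\mu(\omega)\nu(\omega)\longrightarrow
 \sum_\omega\sigma_{\abs\omega+1}\mu^0(\omega)\nu^0(\omega)
 +\frac{2(-1)^{p+1}\sgn w_0}{1-c_1}\sum_{\omega\in\Omega}\ \prod_{i<\abs\omega}\frac{t_i}2,
 \label{eq:limit}
\end{equation}
where $\Omega$ consists of the critical words with $\sigma_{\abs\omega+1}=\sgn w_0$ along which the block does not end.

\emph{The first sum on the right vanishes.} It equals $-\E^0\sum_{k<\ell}\sigma_kG_k\nu^0_k$, where $\nu_k^0=\nu^0(t_0,\ldots,t_{k-1})$, and it converges absolutely by~\eqref{eq:weighted}. In the limit system the cycles are independent and identically distributed. A cycle has odd length with some probability $q'>0$, as the word $(\frac14,\frac12,\frac12,\frac12,\frac12)$ shows. The first cycle of a block starts at an even time. All further cycles start at odd times, and their expected number is $q'\cdot(1/q')=1$. By Wald's identity, their expected contribution cancels that of the first cycle.

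\emph{The second sum is positive.} Take the $p$ letters followed by the orbit $\zeta_0,\ldots,\zeta_{p-1}$, and append the letter $\zeta_p$. This word is critical. It contains no fresh time, because at each step the interval has an endpoint $\zeta_i$ in the closure of $J^0_{t_i}$. Placing the letter $\frac14$ in front gives a word with the same properties and the opposite parity. So $\Omega\ne\emptyset$, and the lemma follows from~\eqref{eq:M} and~\eqref{eq:limit}.
\end{proof}

\begin{lemma}
\label{lem:drift}
Let $0<\kappa<1$ and $\cA=\{\Theta\le\eta\eps^{-3}\}$, where $\eta>0$ is a small constant. If $\eps$ is sufficiently small, then on $\cA$ the block is followed by a settled block and $\abs{w_\ell-w_0}\le\abs{w_0}/2$. Moreover,
\begin{align}
 (-1)^{p+1}\E\bigl[\abs{w_\ell}^\kappa-\abs{w_0}^\kappa;\,\cA\bigr]&\ge c\,\eps^{3+\kappa}\log(1/\eps),\label{eq:drift}\\
 \E\bigl[\abs{w_0}^\kappa+(h^2\Theta)^\kappa;\,\cA^c\bigr]&\le C\eps^{3+\kappa}.\label{eq:rare}
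\end{align}
\end{lemma}

\begin{proof}
The bound~\eqref{eq:rare} follows from~\eqref{eq:tail}. On $\cA$, Lemma~\ref{lem:block} applies with $\Lambda\le C\eps$. Hence $\xi:=(w_\ell-w_0)/w_0$ satisfies $\abs\xi\le C\eps^3\Theta\le\frac12$. An unsettled successor would have $\abs{w_\ell}\le2\sqrt{h'}\le C\eps^4$, which is impossible.

On $\cA$ we also have $\lambda_k=\frac12+O(\eps)$, and we claim that
\[
 \delta_k^2=\eps^4\bigl(1+O(\eps\Theta_k)\bigr),\qquad 0\le k\le\ell.
\]
If $\eps\Theta_k\ge1$, then~\eqref{eq:block} gives $\delta_k^2\le C\eps^4(1+\eps^4\Theta_k^2)\le C\eps^5\Theta_k$, as required. Otherwise $\delta_i\le C\eps^2$ for $-1\le i\le k$. Then $\eps_{k-2}=\eps+O(\ell\eps^2)$ and $\delta_{k-1}^2/t_{k-1}\le C\eps^4\Theta_k$, so the claim follows from~\eqref{eq:rec}.

Summing~\eqref{eq:w} now gives, on $\cA$,
\[
 w_\ell-w_0=2\eps^4\sum_{k<\ell}\frac{\sigma_{k+1}}{t_k}+O(\eps^4\ell+\eps^5\Xi),
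\]
where $\Xi=\ell^6R_1R_2R_3R_4$ is formed from the four smallest letters of the block. All letters are at least $\eps^3$ on $\cA$, so~\eqref{eq:weighted} gives $\E[\Xi;\cA]\le C\log^4(1/\eps)$. The contribution of $\cA^c$ to $M$ has modulus at most $\eps^{-3}\E[\ell;\cA^c]\le C$. Therefore
\[
 \E[\xi;\cA]=\frac{2\eps^4M}{w_0}+O(\eps^3),\qquad
 \E[\xi^2;\cA]\le C\eps^6\,\E[\Theta^2;\cA]\le C\eps^3.
\]
Since $\abs{w_\ell}^\kappa=\abs{w_0}^\kappa(1+\kappa\xi+O(\xi^2))$, Lemma~\ref{lem:bias} yields~\eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small level $h_*>0$ depending on $c_1$ and $\kappa$. For a quantity attached to the start of a block, a prime denotes its value at the end.

(a) Put $Z=\max(\abs{w_0},1/\alpha)^\kappa$ at the start of a settled block, $Z=\alpha^{-\kappa}$ at the start of an unsettled block, and $Z=1$ at time $\tau$. We show that in every block other than the first with $h\le h_*$,
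\begin{equation}
 \E[Z'-Z]\ge c\,\alpha^{-3-\kappa}.
 \label{eq:sub}
\end{equation}
If the block is settled and $\abs{w_0}\ge1/\alpha$, then $Z'\ge\abs{w_\ell}^\kappa$ on $\cA$. So~\eqref{eq:sub} follows from~\eqref{eq:drift} and~\eqref{eq:rare}, because $\eps\ge1/\alpha$ and the logarithm is large.

Otherwise $Z=\alpha^{-\kappa}\le Z'$. Let $t$ be the largest power of two not exceeding $\delta_0^2/(6\sqrt h)$; it is comparable to $h^{3/2}$. With probability at least $ct\ge c\alpha^{-3}$, the block is $(t,\frac14,\frac12,\frac12,\frac12,\frac12)$. Lemma~\ref{lem:block} applies along this word, with $\Lambda\le C\sqrt h$. The first increment~\eqref{eq:w} has modulus at least $6\sqrt h$ and the other five are $O(h)$. Hence $\abs{w_\ell}\ge3\sqrt h\ge3/\alpha$. The next block is settled, since otherwise $\abs{w_\ell}\le2\sqrt{h'}\le Ch^2$. Thus $Z'\ge3^\kappa Z$ on this event, which proves~\eqref{eq:sub}.

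Since $0\le Z\le1$, the expected number of blocks needed to reach either $\tau$ or a level above $h_*$ is at most $C\alpha^{3+\kappa}$, from whichever block we start. By~\eqref{eq:hazard}, a block of level above $h_*$ is the last with probability at least $c$. As $\E\ell\le C$, we obtain $\E\tau\le C\alpha^{3+\kappa}$, and~\eqref{eq:Ntau} gives (a).

(b) We may assume $\kappa\ge\frac12$. Put $V=\max(\abs{w_0},1/\alpha)^\kappa$ at the start of every block and $V=1$ at time $\tau$. Put $\Phi=h^{\kappa/2}$ at the start of an unsettled block and $\Phi=0$ in all other cases. If $h\le h_*$, Lemma~\ref{lem:block} gives
\begin{equation}
 V'-V\le C\min\bigl(\alpha^{1-\kappa}h^2\Theta,\ (h^2\Theta)^\kappa\bigr),\qquad
 \Phi'\le C\min(1,\Lambda^2).
 \label{eq:crude}
\end{equation}
Both bounds hold trivially when $h^2\Theta>c_*$. By~\eqref{eq:tail}, $\E\Phi'\le Ch^2$. Let $Z=V+\Phi-\alpha^{-\kappa}\ge0$. There are three cases.
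\begin{itemize}
\item If the block is unsettled, then $\E[Z'-Z]\le Ch^{2\kappa}+Ch^2-h^{\kappa/2}\le0$.
\item If it is settled and $\abs{w_0}\ge2/\alpha$, then $V'=\abs{w_\ell}^\kappa$ on $\cA$. By~\eqref{eq:drift}, \eqref{eq:rare} and~\eqref{eq:crude},
\[
 \E[Z'-Z]\le-c\,\eps^{3+\kappa}\log(1/\eps)+C\eps^{3+\kappa}+C\eps^4\le0.
\]
\item If it is the first block, or is settled with $\abs{w_0}<2/\alpha$, then $h\le C\alpha^{-2}$. By~\eqref{eq:crude} and~\eqref{eq:tail}, $\E[Z'-Z]\le C\alpha^{-3-\kappa}\log\alpha$.
\end{itemize}
Stop the sequence of blocks on reaching $\tau$ or a level above $h_*$. Initially $Z=0$, and at the stopping time $Z\ge c$ by~\eqref{eq:basic}. So the probability of stopping within $K$ blocks is at most $CK\alpha^{-3-\kappa}\log\alpha$. Since $N\ge\tau$, this proves (b).

The last assertion follows by letting $\kappa\to0$ in (a) and $\kappa\to1$ in (b), and using Theorem~\ref{thm:general} for the opposite bounds.
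\end{proof}

\section{Density of the fast and slow parameters}
\label{sec:dense}

Call $c_1$ \emph{fast} if $T=\alpha^{3+o(1)}$ and \emph{slow} if $T=\alpha^{4+o(1)}$.

\begin{theorem}
\label{thm:dense}
There is an open set $\cU\subset(0,1/7)$, containing $(1/8,1/7)$ and having $10^{-4}$ in its closure, with the following properties.
\begin{enumerate}
\item[(a)] Every open subinterval of $\cU$ contains both fast and slow parameters.
\item[(b)] For all $c_1$ in a residual subset of $\cU$, the set of limit points of $\log T/\log\alpha$ as $\alpha\to\infty$ is exactly $[3,4]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that terminal parameters are dense in $(0,1/7)$. Let $U$ be an open interval of parameters on which $\zeta_i$ is defined and the orbit follows fixed letters $t_0,\ldots,t_{i-1}$. On $U$, the function $\zeta_i$ is affine in $c_1$ with slope $\pm\prod_{j<i}(2/t_j)$. Suppose that $U$ contains no terminal parameter. Then $\zeta_i(U)$ lies in a single interval $(2^{-j-1},2^{-j})$, and $\zeta_i=2^{-j-1}(1+c_1)$ for at most one $c_1\in U$. So $U$ splits into at most two intervals on which the next letter is also fixed. If their images under $\zeta_{i+1}$ have lengths $l_1$ and $l_2$, then $\abs{\zeta_i(U)}\le\frac12l_1+\frac38l_2$. One of these lengths is therefore at least $\frac87\abs{\zeta_i(U)}$. Starting from $i=0$ and repeating, we contradict $0<\zeta_i<1$.

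Let $c^*$ be terminal of order $p$. On one side of $c^*$, the point $\zeta_p$ lies just below a power of two, and
\begin{equation}
 \abs{c_1-c^*}=\beta\,\zeta_{p+1}
 \label{eq:near}
\end{equation}
for a dyadic constant $\beta>0$. The choices $\zeta_{p+1}=2^{-j}$ and $\zeta_{p+1}=3\cdot2^{-j}$ with $j$ large give terminal parameters of orders $p+1$ and $p+2$. Thus terminal parameters of each parity are dense.

Let $\cU$ be the union of all open intervals in $(0,1/7)$ in which every terminal parameter is resonant. Then (a) follows from Theorem~\ref{thm:main}. If $1/8<c_1<1/7$, then $\zeta_1\in J^0_{3/8}$, so $2c_1=\frac38(1-\zeta_2/2)$. For terminal $c_1$ this makes $2c_1/3$ dyadic, and so $(1-2c_1)/3$ is not. Hence $(1/8,1/7)\subset\cU$.

Every resonant $c^*$ lies in the closure of $\cU$. Indeed, the parameters in~\eqref{eq:near} with $\zeta_{p+1}\in J^0_t$, where $t=3\cdot2^{-j}$ and $j$ is large, form a nonempty open interval near $c^*$. For a terminal parameter in it, $\zeta_{p+1}/3$ is dyadic. So is $(c_1-c^*)/3$, and therefore $c_1$ is resonant.

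It remains, for the description of $\cU$, to approximate $10^{-4}$ by resonant parameters. Its orbit begins with the letters $t_0=1$ and $t_1=2^{-12}$, and $\zeta_2=226/625$. If $z\in(2^{-j-1},2^{-j})$ has reduced denominator $625$, then $2^jz\ge313/625>(1+10^{-4})/2$. So $z\in J^0_{2^{-j}}$, and $F(z)$ again has reduced denominator $625$. Hence for all $i\ge2$ the letter $t_i$ is a power of two and is at least $2^{-9}$. Given $p\ge2$, define
\[
 \zeta_p'\in\{\tfrac12,\tfrac14\},\qquad \zeta_i'=t_i(1-\zeta_{i+1}'/2)\quad(0\le i<p),\qquad c'=1-\zeta_0'.
\]
Then $0<c'<2^{-13}$, and $\zeta_i'>2^{-10}$ for $i\ge2$. It follows that $\zeta_i'<1-c'$ for $i\ge1$, which says that $\zeta_{i-1}'\in J^0_{t_{i-1}}$ for the parameter $c'$. So $c'$ is terminal of order $p$, and $\abs{c'-10^{-4}}\le2^{-p}$. The two choices of $\zeta_p'$ give values of $c'$ that differ by a power of two, so at least one of them is resonant.

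For (b), we check that $1/T$ is continuous in $c_1$ for fixed $\alpha$. Equality in an Armijo test at an iteration $k<N$ means $z_k=\varphi_kt$. Given the trial $t$ and the earlier steplengths, all of which are dyadic, this determines $x_0^{(1)}$. So for almost every starting point, the finitely many Armijo tests before iteration $\min(N,K)$ are strict, and their outcomes do not change under a small change of $c_1$. By dominated convergence, $\Prob(N\le K)$ is continuous in $c_1$. The same holds for $1/T=\sup_K\Prob(N\le K)/K$, whose $K$th term is at most $1/K$.

Now fix $\vartheta\in(3,4)$. By (a) and the intermediate value theorem, any open subinterval of $\cU$ contains, for every sufficiently large $\alpha$, a parameter with $T=\alpha^\vartheta$. Hence the sets
\[
 \Bigl\{c_1\in\cU:\ \Bigl|\frac{\log T}{\log\alpha}-\vartheta\Bigr|<\frac1j\ \text{ for some }\alpha>j\Bigr\},\qquad j=1,2,\ldots,
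\]
are open and dense in $\cU$. Their intersection over all $j$ and all rational $\vartheta\in(3,4)$ is residual. For $c_1$ in this intersection every point of $[3,4]$ is a limit point, and Theorem~\ref{thm:general} excludes all others.
\end{proof}

\end{document}
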